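\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{The Competition Complexity of Combinatorial Auctions\\ with Correlated Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller allocates a set of items online to $k$ independent copies of a market of $n$ buyers, whose valuations within a copy are arbitrarily correlated. How large must $k$ be for her to obtain a $1-\eps$ fraction of the expected optimal welfare of one copy? For a single item, Ezra and Garbuz showed that the answer is $\Theta(n+\log\log\frac1\eps)$. We determine the answer for any number of items. It is (1) $\Theta(n+\log\frac1\eps)$ for subadditive and for XOS buyers; (2) $\Theta(n+\log\frac1\eps/\log\log\frac1\eps)$ for gross substitutes buyers; and (3) $\Theta(n+\log\log\frac1\eps)$ for weighted bipartite matching. We also settle the case of independent gross substitutes buyers, where the answer is $\Theta(\log\frac1\eps/\log\log\frac1\eps)$. Thus substitutability gives faster than exponential convergence to the prophet, but not the doubly exponential convergence known for one item.
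\end{abstract}

\section{Introduction}

A prophet inequality compares a seller who must decide online with a prophet who knows all the buyers in advance. With one item and independent values, the seller can secure half of the prophet's expected value, and no more \cite{KS}. With arbitrarily correlated values, the guarantee falls to $1/n$, where $n$ is the number of buyers \cite{HK}.

Resource augmentation measures the same gap in additional demand. The $(1-\eps)$-\emph{competition complexity} is the number of independent copies of the market that the seller needs in order to obtain a $1-\eps$ fraction of what the prophet obtains from one copy. For one item it is $\Theta(\log\log\frac1\eps)$, both for identical \cite{BCDV} and for non-identical \cite{BCDEFV} independent values. Ezra and Garbuz \cite{EG} showed that with arbitrary correlation inside each copy it becomes $\Theta(n+\log\log\frac1\eps)$. Although one copy may yield only a $1/n$ fraction of the prophet's value, $n$ enters this bound additively.

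Much less is known about several items. Brustle et al.\ \cite{BCDEFV} proved an upper bound of $O(\log\frac1\eps)$ for independent XOS buyers. They asked whether doubly exponential convergence is possible in combinatorial auctions, and what happens for matching and for subadditive buyers. To our knowledge, correlated markets with several items have not been treated.

Such markets are common. A gallery with a fixed collection sees a new crowd every weekend. Visitors regard some paintings as substitutes for others, and a review in that weekend's newspaper moves all of their tastes together. We ask how many weekends of online selling are worth one optimal auction, and how the answer depends on the visitors' preferences.

\subsection{Our Contribution}

We work in the block model of \cite{BCDEFV,EG}, in which the copies arrive one after another.

\paragraph{Structural Contribution.}
The number of buyers enters only additively for all subadditive valuations, even though these valuations cannot be decomposed into values for individual items. The dependence on $\eps$, in contrast, separates three levels of the complement-free hierarchy. For fixed $n$, the worst-case loss after $k$ copies is $\exp(-2^{\Theta(k)})$ for matching, $\exp(-\Theta(k\log k))$ for gross substitutes, and $\exp(-\Theta(k))$ for XOS and subadditive buyers.

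The lower bound for gross substitutes uses just two \emph{independent} buyers, whose valuations are rank functions of partition matroids. It therefore answers the question of \cite{BCDEFV} about doubly exponential convergence in the negative, for all online algorithms and for a much smaller class than the one asked about.

\paragraph{Quantitative Contribution.}
Our results are collected in the following theorem and in Table~\ref{tab}.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $0<\eps\le1/16$. Up to absolute constant factors, the $(1-\eps)$-competition complexity of $n$ arbitrarily correlated buyers is
\begin{enumerate}
\item $n+\log\frac1\eps$ for subadditive valuations, and for XOS valuations;
\item $n+\log\frac1\eps/\log\log\frac1\eps$ for gross substitutes valuations;
\item $n+\log\min\{d,\frac1\eps\}+\log\log\frac1\eps$ for XOS valuations with demand at most $d$.
\end{enumerate}
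For independent gross substitutes buyers it is $\Theta(\log\frac1\eps/\log\log\frac1\eps)$.
\end{theorem}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|c|c|}
\hline
& Independent buyers & Correlated buyers\\ \hline
One item & $\Theta(\log\log\frac1\eps)$ \cite{BCDEFV} & $\Theta(n+\log\log\frac1\eps)$ \cite{EG}\\ \hline
Matching ($d=1$) & $O(\log\frac1\eps)$ \cite{BCDEFV} & $\boldsymbol{\Theta(n+\log\log\frac1\eps)}$\\ \hline
Gross substitutes & $\boldsymbol{\Theta(\log\frac1\eps/\log\log\frac1\eps)}$ & $\boldsymbol{\Theta(n+\log\frac1\eps/\log\log\frac1\eps)}$\\ \hline
XOS & $O(\log\frac1\eps)$ \cite{BCDEFV} & $\boldsymbol{\Theta(n+\log\frac1\eps)}$\\ \hline
Subadditive & posed in \cite{BCDEFV} & $\boldsymbol{\Theta(n+\log\frac1\eps)}$\\ \hline
\end{tabular}
\caption{The bounds of \cite{BCDEFV,EG} and, in bold, the tight bounds proved here. The upper bounds are Theorems~\ref{thm:sub}, \ref{thm:gs} and~\ref{thm:d}. The lower bounds are in Section~\ref{sec:hard}.}
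\label{tab}
\end{table}

No bound depends on the number of items. The results are information-theoretic, and we make no claim about running time.

\subsection{Our Techniques}

As in \cite{EFGT,EG}, an arriving buyer samples the rest of her copy and \emph{claims} the bundle that the prophet would give her. Correlation can make many claims collide. We show that it cannot make claims rare: each item is claimed in each copy with probability at least $1/e$ (Lemma~\ref{lem:coins}).

\paragraph{Subadditive Buyers.}
We arrange that the bundles a buyer would receive in the different copies can be coupled to form a partition of her claim, apart from a sparse remainder. Subadditivity then loses nothing. To decide which claimant receives an item, the algorithm counts how often the item is available in independent simulations of the \emph{later} copies. This rule refers to its own future, so we define it by a fixed point.

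A sparse remainder can still carry much of a subadditive buyer's value. We recover that value in full in a preliminary phase, using the prophet inequality of Correa and Cristi \cite{CC} and a rounding argument of Feige \cite{Fei}. The general ideas of covering a bundle by coupled outcomes, and of using a fixed point, also come from these two papers.

\paragraph{Gross Substitutes.}
Each item draws one random score, and its price is discounted exponentially in that score. This resembles the price interpretation of the Ranking algorithm \cite{KVV,AGKM,EFFS}, but our discount is much steeper. Gross substitutability implies that the scores of the unsold items remain independent after any sequence of purchases. Hence almost all of the outstanding discount always lies on a sparse random set, whose items hardly compete with each other. Each copy then shrinks the loss by a factor that is polynomial in $\log\frac1\eps$, rather than by a constant.

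\paragraph{Matching and Bounded Demand.}
Only $O(nd)$ items are usually valuable to the prophet. We combine the doubly exponential quantiles of \cite{BCDEFV,EG} with a greedy rule, so that each copy either halves the number of these items that remain or advances the quantile. The two costs then add.

\subsection{Further Related Work}

\paragraph{Competition Complexity.}
The measure has also been studied for random arrival order \cite{EG2}, for multiple selections with one threshold \cite{CPV}, and for minimization \cite{AB}.

\paragraph{Correlations.}
With a single copy, positive results are known for restricted forms of dependence, such as linear correlations \cite{ISW} and pairwise independence \cite{CGLW}.

\paragraph{Combinatorial Settings.}
With one copy of independent buyers, the optimal ratio for XOS valuations is $1/2$ \cite{FGL}. For subadditive valuations, the constant of \cite{CC} has been improved to $1/4$ \cite{KMRS}, and $1/2$ is not attainable \cite{CZ}. For unweighted matching with i.i.d.\ arrivals, the optimal asymptotic ratio is $1-e^{1-e}$ \cite{CGPV,DFM}.

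\section{Model}

\paragraph{Correlated Combinatorial Auctions.}
There is a finite set $M$ of items. A valuation is a monotone function $2^M\to\mathbb R_{\ge0}$ that vanishes on $\emptyset$. A profile $v=(v_1,\dots,v_n)$ is drawn from a known joint distribution $F$, which we take to have finite support. For each $v$, fix a welfare-maximizing partition $(A_1^*,\dots,A_n^*)$ of $M$, and let $\OPT=\E[\sum_i v_i(A_i^*)]$. We write $v_{\le i}=(v_1,\dots,v_i)$, and $p(S)=\sum_{j\in S}p_j$ for a vector $p$. Throughout, $0<\eps\le1/16$ and $\log$ has base $2$.

\paragraph{Competition Complexity.}
There are $k$ \emph{rounds}, each with an independent profile from $F$. In each round the buyers arrive in the order $1,\dots,n$. The algorithm sees the arriving buyer's valuation and irrevocably gives her a set of unallocated items. Items are not replenished. The competition complexity of a class of valuations is the least $k$ such that, for every $M$ and every $F$ on $n$ valuations from the class, some online algorithm has expected welfare at least $(1-\eps)\OPT$.

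\paragraph{Valuation Classes.}
A valuation $g$ is \emph{subadditive} if $g(S\cup S')\le g(S)+g(S')$, and \emph{XOS} if it is a maximum of nonnegative additive functions. It has \emph{demand at most $d$} if each set has a subset of size at most $d$ with the same value. The case $d=1$ is edge-weighted bipartite matching. It is \emph{gross substitutes} \cite{KC} if, whenever $S$ maximizes $g(S)-p(S)$ and some prices are raised, some new maximizer contains all items of $S$ whose prices did not change. Gross substitutes valuations are XOS, and XOS valuations are subadditive \cite{LLN}.

\paragraph{Claims.}
When buyer $i$ arrives, the algorithm can draw a fresh profile $\tilde v$ from $F$ conditioned on $\tilde v_{\le i}=v_{\le i}$, where $v$ is the current round's profile. The \emph{claim} of buyer $i$ is $A_i=A_i^*(\tilde v)$. The pairs $(v_i,A_i)$ and $(v_i,A_i^*)$ have the same law, and the claims are independent given $v$. For $j\in A_i$, let $\rho_i(j)=|\{i'\le i:j\in A_{i'}\}|$ be the rank of $i$ among the claimants of $j$.

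\begin{lemma}\label{lem:coins}
Let $E_1,\dots,E_n$ be events determined by $v$, with union $E$. Let $x_i=\Pr[E_i\mid v_{\le i}]$ and $K\ge1$. Given $v$, toss $n$ independent coins with heads probabilities $\min\{1,Kx_i\}$. Then
\[
\Pr[\text{no heads}]\le 1-\Pr[E]+\frac{1-e^{-K}}K .
\]
\end{lemma}
\begin{proof}
The sum $X_i=x_1+\dots+x_i$ is determined by $v_{\le i}$. Hence, for $s\ge0$,
\[
\Pr[E,\ X_n\le s]\le\sum_i\Pr[E_i,\ X_i\le s]=\E\Big[\sum_i x_i\mathbf 1\{X_i\le s\}\Big]\le s .
\]
Given $v$, there are no heads with probability at most $e^{-KX_n}$. The lemma follows from
\[
\E[\mathbf 1_Ee^{-KX_n}]=\int_0^\infty Ke^{-Ks}\Pr[E,\ X_n\le s]\,ds\le\int_0^\infty Ke^{-Ks}\min\{s,1\}\,ds=\frac{1-e^{-K}}K.\qedhere
\]
\end{proof}

Let $\pi_{j,r}$ be the probability that item $j$ has at least $r$ claimants in a round. Its expected number of claimants is $1$. Together with Lemma~\ref{lem:coins} for $E_i=\{j\in A_i^*\}$ and $K=1$, this gives
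\begin{equation}\label{eq:pi}
\sum_{r=1}^n\pi_{j,r}=1,\qquad \pi_{j,1}\ge1/e .
\end{equation}

\section{Competition Complexity of Subadditive Buyers}

Let $\ell=\lceil\ln(15/\eps)\rceil$ and $T=10n+47\ell$. Algorithm~\ref{alg:sub} takes as parameters $T$ distributions $\mu_1,\dots,\mu_T$ over subsets of $M$.

\begin{algorithm}[h]
\caption{Correlated Subadditive Buyers}\label{alg:sub}
\begin{algorithmic}[1]
\State \textbf{Phase 1.} Among all online policies for $14n$ rounds that allocate each item with probability at most $\eps$, run one with maximum expected welfare.
\For{round $t=1,\dots,T$ of \textbf{Phase 2}}
\State Let $U_t$ be the set of unallocated items.
\State Draw fresh independent sets $\hat U_s\sim\mu_s$ for $s=t+1,\dots,T$.
\State For each item $j$, let $r_j=1+|\{s>t:j\in\hat U_s\}|$.
\State With probability $\eps$, skip the round.
\State Otherwise, give each arriving buyer $i$ the set $\{j\in A_i\cap U_t:\rho_i(j)=r_j\}$.
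\EndFor
\end{algorithmic}
\end{algorithm}

The policy of Phase 1 exists, because it solves a feasible linear program over mixtures of finitely many deterministic policies. It does not depend on $\mu$. The laws of $U_1,\dots,U_T$ are polynomial functions of $(\mu_1,\dots,\mu_T)$, which ranges over a product of simplices. By Brouwer's theorem we can therefore choose the parameters so that
\begin{equation}\label{eq:fix}
U_t\sim\mu_t\qquad\text{for all }t\le T.
\end{equation}

\begin{theorem}\label{thm:sub}
For correlated subadditive buyers, Algorithm~\ref{alg:sub} with parameters satisfying \eqref{eq:fix} has expected welfare at least $(1-\eps)\OPT$. It uses $24n+47\lceil\ln(15/\eps)\rceil$ rounds.
\end{theorem}

The analysis uses one auxiliary experiment. Draw a single round with its claims and, independently, draw independent sets $\hat U_t\sim\mu_t$ for $t=1,\dots,T$. Let $c_{j,t}=|\{s\ge t:j\in\hat U_s\}|$, and define
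\[
P_{i,t}=\{j\in A_i\cap\hat U_t:\rho_i(j)=c_{j,t}\},\qquad B_i=\{j\in A_i:\rho_i(j)>c_{j,1}\}.
\]
We call $B_i$ the \emph{remainder} of buyer $i$. We show that Phase 2 collects everything except the remainders, that the remainders are sparse, and that Phase 1 pays for them.

\begin{lemma}\label{lem:cover}
Phase 2 has expected welfare at least $(1-\eps)\big(\OPT-\sum_i\E[v_i(B_i)]\big)$.
\end{lemma}
\begin{proof}
The set $U_t$ is independent of the profile, claims and simulated sets of round $t$. So by \eqref{eq:fix}, if round $t$ is not skipped, its valuations and bundles have the law of $(v_i,P_{i,t})_{i\le n}$. The expected welfare of Phase 2 is thus $(1-\eps)\sum_{i,t}\E[v_i(P_{i,t})]$.

As $t$ runs over the indices with $j\in\hat U_t$, the count $c_{j,t}$ takes each of the values $1,\dots,c_{j,1}$ once. Hence $P_{i,1},\dots,P_{i,T},B_i$ partition $A_i$. Subadditivity gives $\sum_tv_i(P_{i,t})\ge v_i(A_i)-v_i(B_i)$, and $\sum_i\E[v_i(A_i)]=\OPT$.
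\end{proof}

\begin{lemma}\label{lem:sparse}
For every item $j$, we have $\sum_i\Pr[j\in B_i]\le\eps/14$.
\end{lemma}
\begin{proof}
We omit the subscript $j$. The sum in question is $\lambda=\sum_r\pi_r\Pr[c_1<r]$. Let $u_t=\Pr[j\in U_t]$, where $U_{T+1}$ is the set of items left at the end. Item $j$ is allocated in round $s$ with probability $(1-\eps)\sum_r\pi_r\Pr[j\in\hat U_s,\ c_s=r]$. Summing over $s\ge t$ gives
\begin{equation}\label{eq:balance}
u_t-u_{T+1}=(1-\eps)\sum_{r=1}^n\pi_r\Pr[c_t\ge r].
\end{equation}
Suppose that $\lambda>\eps/14$. Phase 1 ensures $u_1\ge1-\eps$, so \eqref{eq:balance} with $t=1$ yields
\[
u_{T+1}=u_1-(1-\eps)(1-\lambda)\ge(1-\eps)\lambda\ge\eps/15 .
\]
The count $c_t$ is a sum of independent Bernoulli variables, with total mean $S_t=u_t+\dots+u_T$. Keeping only the term $r=1$ in \eqref{eq:balance} and using \eqref{eq:pi},
\[
u_t\ge\frac{15}{16e}\,(1-e^{-S_t})\ge\frac15\min\{1,S_t\}.
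\]
Thus $S_T\ge\eps/15$, and $S_t\ge S_{t+1}+\frac15\min\{1,S_{t+1}\}$ for $t<T$. Going backwards from $T$, the sum reaches $1$ within $6\ell$ steps, since $(6/5)^6>e$. After that it grows by at least $1/5$ per step. Therefore $S_1\ge2n+8\ell$, and the Chernoff bound gives
\[
\lambda\le\Pr[c_1<n]\le\Pr[c_1\le S_1/2]\le e^{-S_1/8}\le\eps/15,
\]
a contradiction.
\end{proof}

For Phase 1 we use the theorem of Correa and Cristi \cite{CC} in the following form. For independent subadditive buyers with known distributions, some online algorithm obtains at least $1/7$ of the expected optimal welfare. The tree in the next proof is an infinite version of Feige's guiding graph \cite{Fei}.

\begin{lemma}\label{lem:exante}
Let $(g_s,C_s)$, for $s=1,\dots,N$ with $N\ge2$, be independent, finitely supported pairs of a subadditive valuation and a set, revealed online. Suppose that $\sum_s\Pr[j\in C_s]<1$ for every item $j$. Then some online algorithm gives each buyer $s$ a subset of $C_s$ and has expected welfare at least $\frac1{14}\sum_s\E[g_s(C_s)]$.
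\end{lemma}
\begin{proof}
Apply \cite{CC} to the valuations $S\mapsto g_s(S\cap C_s)$, and intersect the bundle of buyer $s$ with $C_s$. It remains to show that the expected optimal welfare of these valuations is at least $\frac12\sum_s\E[g_s(C_s)]$.

Color the edges of the infinite $N$-regular tree so that each vertex meets each of the colors $1,\dots,N$ once. Label every edge of color $s$ with an independent copy of $(g_s,C_s)$. Fix an item $j$, and consider the edges whose set contains $j$. The expected number of paths of $h$ such edges from a given vertex is at most $(\sum_s\Pr[j\in C_s])^h$, which tends to $0$. So these edges almost surely form finite components. Choose a uniformly random root in each component. Every other vertex of the component awards $j$ to the first edge on its path to the root. Do this for every item.

Each vertex now awards disjoint bundles to its $N$ edges, whose labels form a sample of the instance. The two bundles awarded to an edge by its endpoints partition that edge's set. They have equal expected value, since a color-preserving automorphism exchanges the endpoints. By subadditivity, for an edge of color $s$ each has expected value at least $\frac12\E[g_s(C_s)]$.
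\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Consider the following candidate for Phase 1. Designate one buyer in each of the $14n$ rounds, so that each index $i$ is designated $14$ times. In a round that designates $i$, draw fresh sets $\hat U_1,\dots,\hat U_T$ and compute $B_i$. This can be done when buyer $i$ arrives, since it requires only the claims $A_1,\dots,A_i$.

The resulting $14n$ pairs $(v_i,B_i)$ are independent. By Lemma~\ref{lem:sparse}, the probabilities that their sets contain a given item sum to at most $\eps$. Lemma~\ref{lem:exante} gives a policy that allocates each item with probability at most $\eps$ and has expected welfare at least $\sum_i\E[v_i(B_i)]$. The policy used in Phase 1 is at least as good. Adding Lemma~\ref{lem:cover} proves the theorem.
\end{proof}

\section{A Common First Phase for XOS Buyers}

Our two faster algorithms share a first phase, which takes care of the upper quantiles of each item's value. If the valuations are XOS, every profile has \emph{supporting prices} $a_j=a_j(v)\ge0$, as in \cite{FGL}, with
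\begin{equation}\label{eq:support}
v_i(S)\ge a(S)\ \text{ for all }S\subseteq A_i^*,\qquad v_i(A_i^*)=a(A_i^*).
\end{equation}
Hence $\OPT=\sum_j\E[a_j]$. A claim $A_i^*(\tilde v)$ carries the \emph{bid} $a_j(\tilde v)$ on each of its items. A buyer values any subset of her claim at no less than the sum of its bids.

Given $1/4=\delta_0\ge\delta_1\ge\dots\ge\delta_{T+1}>0$, define for $0\le t\le T$
\[
\tau_{j,t}=\min\{z:\Pr[a_j\le z]\ge\delta_t\},\qquad \tau_{j,T+1}=0,\qquad \Delta_{j,t}=\tau_{j,t}-\tau_{j,t+1}\ge0 .
\]
Note that $\Pr[a_j<\tau_{j,t}]\le\delta_t$.

\begin{lemma}\label{lem:reduce}
Let $0<\delta<1$ and $\delta_{T+1}\le\eps/2$. Suppose that for every fixed $U\subseteq M$, some online algorithm with $k'$ rounds allocates only items of $U$ and has expected welfare at least
\begin{equation}\label{eq:target}
\sum_{j\in U}\Big(\tau_{j,0}-\sum_{t=0}^T\frac{\delta_{t+1}}\delta\,\Delta_{j,t}\Big).
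\end{equation}
Then $4n+\lceil9\ln\frac1\delta\rceil+k'$ rounds suffice to obtain $(1-\eps)\OPT$. For independent buyers, $4n$ can be replaced by $4$.
\end{lemma}
\begin{proof}
Designate one buyer in each of the first $4n$ rounds, each index four times. If the buyers are independent, designate instead all the buyers of four rounds. For designated buyers, draw $\tilde v$ conditioned only on $\tilde v_i=v_i$. In both cases their claims, with the bids, are mutually independent.

Just before a designated buyer arrives, let $\alpha_j$ be the unconditional probability that $j$ is available. If $j$ is available, \emph{open} it with probability $1/(4\alpha_j)$, in the manner of \cite{Ala}. Give the buyer all open items on which she bids strictly more than $\tau_{j,0}$. As long as $\alpha_j\ge1/4$, a designated buyer of index $i$ receives $j$ with probability $\frac14\Pr[j\in A_i^*,\ a_j>\tau_{j,0}]$. These probabilities sum to $\Pr[a_j>\tau_{j,0}]\le3/4$, so $\alpha_j\ge1/4$ holds throughout by induction. By the same summation, the expected excess of the accepted bid over $\tau_{j,0}$, counted as $0$ if none is accepted, is $\E[(a_j-\tau_{j,0})^+]$.

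In the next $\lceil9\ln\frac1\delta\rceil$ rounds, use ordinary claims, and give each available item $j$ to the first claimant who bids at least $\tau_{j,0}$. Apply Lemma~\ref{lem:coins} with $K=1$ and $E_i=\{j\in A_i^*,\ a_j\ge\tau_{j,0}\}$. A round has no such claimant with probability at most $\frac14+1-\frac1e<\frac89$. So the set $U$ of remaining items satisfies $\Pr[j\in U]\le\delta$, and the expected welfare so far is at least
\[
\sum_j\big(\E[\max\{a_j,\tau_{j,0}\}]-\tau_{j,0}\Pr[j\in U]\big).
\]
Now run the assumed algorithm on $U$. The total expected welfare is at least
\[
\sum_j\Big(\E[\max\{a_j,\tau_{j,0}\}]-\sum_{t=0}^T\delta_{t+1}\Delta_{j,t}\Big).
\]
The terms with $t<T$ are covered by
\[
\E[\max\{a_j,\tau_{j,0}\}]-\E[a_j]=\int_0^{\tau_{j,0}}\Pr[a_j\le z]\,dz\ge\sum_{t=0}^{T-1}\delta_{t+1}\Delta_{j,t}.
\]
The last term is at most $\frac\eps2\tau_{j,0}\le\eps\,\E[a_j]$, since $\Pr[a_j\ge\tau_{j,0}]\ge3/4$.
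\end{proof}

\section{Competition Complexity of Gross Substitutes Buyers}

A valuation is gross substitutes exactly when it is $M^\natural$-concave \cite{FY}. We use two standard consequences \cite{GS,Mur}. They hold for every such valuation $g$ and every $p\in\mathbb R^M$, including vectors with negative entries.
\begin{itemize}
\item[(G1)] A set $S\subseteq O$ maximizes $g(S)-p(S)$ among the subsets of $O$ if and only if it cannot be improved by adding, deleting or exchanging one item within $O$.
\item[(G2)] The function $f(O)=\max_{S\subseteq O}(g(S)-p(S))$ is monotone and submodular.
\end{itemize}

Let $L=\ln\frac1\eps$, and set
\[
K=8\lceil L^{1/4}\rceil,\quad Q=K^3,\quad \eta=\frac4K,\quad T=\Big\lceil\frac L{\ln(1/\eta)}\Big\rceil,\quad \delta=\frac{e^{-Q}}K,\quad \delta_{t+1}=\frac{\eta^t}K\ \ (0\le t\le T).
\]
Then $\delta_{T+1}\le\eps/2$. Define discounts by $\beta_{j,T+1}=0$ and $\beta_{j,t}=\Delta_{j,t}+\eta\beta_{j,t+1}$.

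Given $U$, draw independent \emph{scores} $y_j$, uniform on $[-Q,Q]$, for $j\in U$. Run Algorithm~\ref{alg:gs} with the scores $y$, and then again with the scores $-y$. The two passes offer disjoint sets of items, so they do not interact and have the same expected welfare. The prices serve only to select bundles and may be negative.

\begin{algorithm}[h]
\caption{Gross Substitutes Buyers -- One Pass of Phase 2}\label{alg:gs}
\begin{algorithmic}[1]
\For{round $t=1,\dots,T$ and buyer $i=1,\dots,n$}
\State For $j\in U$, let $x_j=\Pr[j\in A_i^*,\ a_j\ge\tau_{j,t}\mid v_{\le i}]$.
\State Each $j\in U$ tosses a fresh coin with heads probability $\min\{1,Kx_j\}$.
\State Item $j$ \emph{calls} buyer $i$ if this is its first heads of the round.
\State Let $O$ be the set of unsold callers with $y_j>0$ and $\beta_{j,t}>0$.
\State Price each $j\in O$ at $p_j=\tau_{j,t}-\beta_{j,t}e^{y_j}$.
\State Sell buyer $i$ a set $S\subseteq O$ that maximizes her utility $v_i(S)-p(S)$.
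\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gs}
The competition complexity of correlated gross substitutes buyers is at most $4n+O(\log\frac1\eps/\log\log\frac1\eps)$. For independent buyers it is $O(\log\frac1\eps/\log\log\frac1\eps)$.
\end{theorem}

We analyze the first pass. Consider the moment just before the coins for some buyer are tossed. Let $\mathcal H$ consist of the valuations seen so far (including hers), the earlier coins, the bundles sold so far, and the scores of the sold items.

\begin{lemma}\label{lem:product}
Given $\mathcal H$, the scores of the unsold items are independent, and each $y_j$ is uniform on $[-Q,\theta_j]$ for some $\theta_j\in[0,Q]$ determined by $\mathcal H$.
\end{lemma}
\begin{proof}
Fix the valuations and coins, which are independent of the scores. Prices are strictly decreasing in the scores, so ties between bundles have probability zero and can be ignored.

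Fix a sequence of bundles. Suppose that the purchases before some buyer agree with it, and let $C$ be the set of her unsold callers with $\beta_{j,t}>0$. By (G1), she buys the prescribed set $S\subseteq C$ exactly when:
\begin{itemize}
\item all scores in $S$ are positive, and no deletion from $S$ helps her; and
\item for each $j\in C\setminus S$, either $y_j\le0$, or neither adding $j$ nor exchanging an item of $S$ for $j$ helps her.
\end{itemize}
The first condition involves only the scores in $S$. Given those scores, the second is a separate nonnegative upper bound on each $y_j$ with $j\in C\setminus S$. Intersect these conditions over all the purchases, and fix the scores of all sold items. What remains is a product of intervals $[-Q,\theta_j]$, on which the density is constant.
\end{proof}

\begin{lemma}\label{lem:utility}
Given $\mathcal H$, the expected utility of a buyer in round $t$ is at least $(1-\frac2K)\,\E\big[\sum_{j\in O}\beta_{j,t}e^{y_j}\big]$.
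\end{lemma}
\begin{proof}
All expectations are conditional on $\mathcal H$. Call an unsold item \emph{high} if $y_j>\max\{0,\theta_j-\ln K\}$. By Lemma~\ref{lem:product}, this has probability at most $(\ln K)/Q\le1/K^2$. Integrating $e^y$ gives
\[
\E[e^{y_j}\mathbf 1\{j\text{ high}\}]\ge(1-\tfrac1K)\,\E[e^{y_j}\mathbf 1\{y_j>0\}].
\]
Let $R$ be the set of high items in $O$. It contains each item independently, with some probability $r_j\le Kx_j/K^2=x_j/K$. Let $b_j=\beta_{j,t}\E[e^{y_j}\mid j\text{ high}]$ if $r_j>0$, and $b_j=0$ otherwise. Since the coins are independent of the scores,
\begin{equation}\label{eq:high}
\sum_jr_jb_j\ge(1-\tfrac1K)\,\E\Big[\sum_{j\in O}\beta_{j,t}e^{y_j}\Big].
\end{equation}
Let $f(Z)=\max_{S\subseteq Z}\big(v_i(S)-\sum_{j\in S}(\tau_{j,t}-b_j)\big)$. The buyer can restrict herself to $R$, and her utility is convex in the prices. By Jensen's inequality given $R$, her expected utility is at least $\E[f(R)]$.

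We bound $\E[f(R)]$ by a standard correlation gap calculation (compare \cite{CCPV}). Independently of $R$, sample the set $\{j\in A_i^*\cap U:a_j\ge\tau_{j,t}\}$ from its law given $v_{\le i}$. Delete items at random to obtain a set $A$ with $\Pr[j\in A]=Kr_j$, which is possible as $Kr_j\le x_j$. By \eqref{eq:support}, $f(A)\ge b(A)$.

Let $D_j=f(R\cup\{j\})-f(R\setminus\{j\})$. This variable is independent of $A$ and of the event $j\in R$. By (G2) and $f(\emptyset)=0$,
\[
f(A)\le f(R)+\sum_{j\in A}D_j\qquad\text{and}\qquad\sum_{j\in R}D_j\le f(R).
\]
Taking expectations,
\[
K\sum_jr_jb_j\le\E[f(A)]\le\E[f(R)]+K\sum_jr_j\E[D_j]\le(K+1)\,\E[f(R)].
\]
Together with \eqref{eq:high}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gs}]
Let $W_t$ be the set of items of $U$ with positive score that are unsold at the start of round $t$. By Lemma~\ref{lem:coins}, an item calls nobody in round $t$ with probability at most $\delta_t+1/K\le2/K$. This event is independent of the scores and of the earlier rounds. An item of $W_t$ is still unsold when it calls, since it calls only once per round. Summing Lemma~\ref{lem:utility} over the buyers, the expected total utility in round $t$ is therefore at least
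\[
(1-\tfrac2K)^2\,\E\Big[\sum_{j\in W_t}\beta_{j,t}e^{y_j}\Big]\ge(1-\eta)\,\E\Big[\sum_{j\in W_t}\beta_{j,t}e^{y_j}\Big].
\]
Welfare is utility plus the prices of the items in $W_t\setminus W_{t+1}$. So the expected welfare of round $t$ is at least
\[
\E\Big[\sum_{j\in W_t}(\tau_{j,t}-\eta\beta_{j,t}e^{y_j})\Big]-\E\Big[\sum_{j\in W_{t+1}}(\tau_{j,t}-\beta_{j,t}e^{y_j})\Big].
\]
Denote the first expectation by $\Psi_t$, so that $\Psi_{T+1}=0$. For $y_j>0$, the definition of $\beta_{j,t}$ gives $\tau_{j,t}-\beta_{j,t}e^{y_j}\le\tau_{j,t+1}-\eta\beta_{j,t+1}e^{y_j}$. Hence the second expectation is at most $\Psi_{t+1}$, and the sum over rounds telescopes. The two passes together have expected welfare at least
\[
2\Psi_1\ge\sum_{j\in U}\big(\tau_{j,1}-e^Q\eta\beta_{j,1}\big)\ge\sum_{j\in U}\Big(\tau_{j,0}-\sum_{t=0}^Te^Q\eta^t\Delta_{j,t}\Big).
\]
This is \eqref{eq:target}. By Lemma~\ref{lem:reduce}, $4n+O(Q)+2T$ rounds suffice, with $4$ in place of $4n$ for independent buyers. Finally, $Q=O(L^{3/4})$ and $T=O(L/\log L)$.
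\end{proof}

\section{Competition Complexity of Matching and Bounded Demand}

\begin{theorem}\label{thm:d}
For correlated XOS buyers with demand at most $d$, the competition complexity is at most $4n+O(\log(2nd))+\log\log\frac1\eps$.
\end{theorem}
\begin{proof}
Choose the supporting prices so that at most $d$ are nonzero in each $A_i^*$. Let $J=\{j:\tau_{j,0}>0\}$. Each $j\in J$ has $\Pr[a_j>0]\ge3/4$, so $|J|\le D:=2nd$. Items outside $J$ contribute nothing to \eqref{eq:target}. Set
\[
h=\lfloor\log D\rfloor+1,\qquad T=\lceil\log\log\tfrac1\eps\rceil,\qquad \delta=\frac1{4hD},\qquad \delta_t=\frac{2^{-2^t}}{hD}\ \ (1\le t\le T+1).
\]
Then $\delta_{T+1}\le\eps^2\le\eps/2$.

Given $U$, the algorithm keeps a \emph{level} $t$, initially $1$. It gives each buyer a largest available set $S\subseteq U\cap J$ with $v_i(S)\ge\sum_{j\in S}\tau_{j,t}$. At the end of a round it knows the whole profile. The round is \emph{good} if $a_j\ge\tau_{j,t}$ for all $j\in J$, and \emph{bad} otherwise. After a bad round the level increases by one. The algorithm stops when $U\cap J$ is exhausted or after $T$ bad rounds.

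Let $Z$ be the part of $U\cap J$ left after a good round. By \eqref{eq:support}, buyer $i$ could have received $A_i^*\cap Z$. So at least $\sum_i|A_i^*\cap Z|=|Z|$ items were allocated in that round, and the number of available items at least halved. There are thus at most $h$ good rounds, and at most $h+T$ rounds in total.

A level lasts at most $h$ rounds. At level $t$, each round is bad with probability at most $D\delta_t$, independently of the past. The probability of at least $t$ bad rounds is therefore at most
\[
\prod_{s=1}^thD\delta_s=4\cdot2^{-2^{t+1}}=\frac{\delta_{t+1}}\delta\qquad(0\le t\le T).
\]
If there are exactly $b$ bad rounds, the welfare is at least $\sum_{j\in U}\tau_{j,b+1}=\sum_{j\in U}(\tau_{j,0}-\sum_{t\le b}\Delta_{j,t})$. Taking expectations gives \eqref{eq:target}, and Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\section{Hardness Results}\label{sec:hard}

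Ezra and Garbuz \cite[Proposition 6.1]{EG} show that $(1-\eps)n-1$ rounds are necessary with one item and $n$ correlated buyers. This bound applies to all of our classes. We now give three instances for the dependence on $\eps$. Each has two buyers and can be padded with buyers of value zero.

\begin{proposition}\label{prop:gs}
For every $k\ge1$ there are two independent gross substitutes buyers for which every online algorithm with $k$ rounds obtains at most $(1-(4k)^{-4k-2})\OPT$.
\end{proposition}
\begin{proof}
Let $b=4k$, and let the items be the strings $z\in\{1,\dots,b\}^{2k+1}$. A \emph{$t$-block} is the set of strings with a given prefix of length $t$. For $t\le2k$, a buyer of type $(t,\sigma)$ regards a set as \emph{usable} if it contains at most a $1/b$ fraction of each $t$-block whose prefix ends in $\sigma$. Items with $z_t\ne\sigma$ are unrestricted. Her value for a set is the size of its largest usable subset. This is the rank function of a partition matroid, so it is gross substitutes \cite{Mur}.

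Buyer 1 draws a uniform odd $t\in\{1,\dots,2k\}$, and buyer 2 draws a uniform even one. Each also draws a uniform $\sigma$, and all four draws are independent. Let the realized types be $(t,\sigma)$ and $(t',\sigma')$ with $t<t'$. The set $\{z:z_{t'}=\sigma'\}$ contains a $1/b$ fraction of each $t$-block, so it is usable for the former type. Its complement is usable for the latter. Hence $\OPT=|M|=b^{2k+1}$.

We may assume that the online algorithm allocates only usable sets, so its welfare is the number of allocated items. With probability $k^{-2k}$, the $s$-th arrival has $t=s$ for every $s=1,\dots,2k$. Condition on this event, and let $\sigma_s$ be the symbol of the $s$-th arrival. Draw one more uniform symbol $\sigma_{2k+1}$, and consider the item $z^*=(\sigma_1,\dots,\sigma_{2k+1})$.

Given everything up to and including the $s$-th allocation, $z^*$ is uniform on the block with prefix $(\sigma_1,\dots,\sigma_s)$. The $s$-th arrival receives at most a $1/b$ fraction of this block. So $z^*$ is allocated with probability at most $2k/b=1/2$. The expected loss is at least $\frac12k^{-2k}\ge(4k)^{-4k-2}|M|$.
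\end{proof}

\begin{proposition}\label{prop:xos}
For every $k\ge1$ there are two correlated XOS buyers with demand at most $2^{k-1}$ for which every online algorithm with $k$ rounds obtains at most $(1-(4e)^{-k})\OPT$.
\end{proposition}
\begin{proof}
Let $M=\{0,1\}^k$ and $H_{t,\sigma}=\{z:z_t=\sigma\}$. Draw a coordinate $t$ and a bit $\sigma$ uniformly and independently, and set
\[
v_1(S)=\max\{|S\cap H_{t,0}|,\,|S\cap H_{t,1}|\},\qquad v_2(S)=|S\cap H_{t,\sigma}|.
\]
Then $\OPT=2^k$. We may assume that buyer 2 receives a subset of $H_{t,\sigma}$, and that buyer 1 receives a subset of $H_{t,\sigma'}$ for a bit $\sigma'$ chosen before $\sigma$ is revealed. With probability $k!/k^k\ge e^{-k}$, the $k$ rounds use distinct coordinates. Given this, $\sigma=\sigma'$ holds in all rounds with probability $2^{-k}$. In that case some item lies in none of the $k$ half-cubes and is never allocated. The expected loss is at least $(2e)^{-k}=(4e)^{-k}\OPT$.
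\end{proof}

The doubly logarithmic lower bound for one item is due to \cite{BCDV}. Since Theorem~\ref{thm:main} needs it for every $n\ge2$, we include a short proof with two buyers.

\begin{proposition}\label{prop:one}
For every $k\ge1$ there are two i.i.d.\ buyers of one item for which every online algorithm with $k$ rounds obtains at most $(1-3^{-3^{2k+1}})\OPT$.
\end{proposition}
\begin{proof}
Let $N=2k$ and $p_s=3^{-3^s}$. For $0\le s\le N$, let $c_s=p_{s+1}\cdots p_N$, so that $c_N=1$. A buyer's value is $1-C$, where $C=c_s$ with probability $p_s$ for $s=1,\dots,N$, and $C=0$ otherwise.

Let $1-\gamma_r$ be the optimal online value with $r$ buyers left. Then $\gamma_0=1$ and $\gamma_r=\E[\min\{C,\gamma_{r-1}\}]$. Since $p_sc_s=c_{s-1}$, induction gives $\gamma_r\ge c_{N-r}$. The online value is thus at most $1-c_0$. For the prophet, $\Pr[C\ge c_s]\le2p_s$ gives
\[
1-\OPT\le\sum_{s=1}^N4p_s^2c_s=4c_0\sum_{s=1}^N3^{-(3^s+3)/2}\le\frac{c_0}2 .
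\]
The loss is at least $c_0/2\ge3^{-3^{N+1}}$, and $\OPT\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are Theorems~\ref{thm:sub}, \ref{thm:gs} and~\ref{thm:d}. For part 3 we take the better of Theorems~\ref{thm:sub} and~\ref{thm:d}.

Propositions~\ref{prop:gs}, \ref{prop:xos} and~\ref{prop:one} give lower bounds of $\Omega(\log\frac1\eps/\log\log\frac1\eps)$ for independent gross substitutes buyers, $\Omega(\log\min\{d,\frac1\eps\})$ for correlated XOS buyers with demand at most $d$, and $\Omega(\log\log\frac1\eps)$ for every class. Correlated buyers also require $\Omega(n)$ rounds, by \cite{EG}. The maximum of at most three lower bounds is at least a third of their sum, which gives each of the stated bounds.
\end{proof}

\end{document}
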